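# Minimax Rates in Polynomial Time for Compositional Regression on Trees

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose a function of $d$ variables is assembled along a tree from $\beta$-smooth functions of at most $t$ variables, with each input entering at one leaf. Such a function can be estimated with squared error of order $n^{-2\beta/(2\beta+t)}$, which is a standard explanation for the success of deep learning. The estimators known to attain this rate require a global nonconvex minimization or an exact posterior. We show that the rate is attainable in polynomial time, up to logarithmic factors, in two settings. If the learner chooses the design points, it is attainable over the entire class, and for a known balanced tree the sample size and running time are also polynomial in $d$. Under uniform random design with $\beta>1$, it is attainable whenever every hidden value is visible in the output, without knowledge of the tree or the smoothness. This condition holds after an arbitrarily small random perturbation of any member of the class. With neither a chosen design nor visibility, statistical query algorithms remain subject to the curse of dimensionality.

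## 1 Introduction

Deep neural networks often predict well in dimensions where classical nonparametric theory is pessimistic. For a $\beta$-smooth function of $d$ variables, the minimax squared error is $n^{-2\beta/(2\beta+d)}$ [25]. A prominent explanation of the discrepancy is that realistic targets are compositional. The basic example is the binary tree of Poggio et al. [21],

$$f(x)=g_7\big(g_5(g_1(x_1,x_2),g_2(x_3,x_4)),\;g_6(g_3(x_5,x_6),g_4(x_7,x_8))\big).$$

For such functions, the number of arguments of a component replaces $d$ in the minimax rate.

This explanation leaves computation aside. The hidden values are never observed, the least squares problem is nonconvex, and a search over a net of the class takes time $\exp(n^{c})$. Classical smoothers run in polynomial time, but their guarantees depend on the ambient dimension. To our knowledge, it has been open whether any polynomial-time procedure attains the compositional rate, even for binary trees. This study answers the question for trees of arbitrary shape and depth, both for chosen designs and for generic targets under random design.

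### 1.1 Related works and our contribution

**Statistical works.** Rates for composite functions were obtained by Horowitz and Mammen [15], Juditsky et al. [16], and Baraud and Birgé [4]. Schmidt-Hieber [23] and Kohler and Langer [18] proved that least squares over deep networks attains the compositional rate, and Nagler and Langer [20] added low-dimensional designs. Deep Gaussian process posteriors have similar guarantees [7, 11]. These results cover more general composition graphs than ours, but they do not provide polynomial-time algorithms. The gap between such rates and what training provably finds was noted again by Zhou et al. [26].

**Algorithmic works.** Explicit estimators exist for special shallow models, such as additive models with an unknown link under additional smoothness and identification conditions [14]. Malach and Shalev-Shwartz [19] learn tree-structured Boolean circuits layer by layer when the gates correlate with the label. With exact queries, read-once formulas [1] and multiplicity automata [6] are learnable.

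The closest precursor of our first algorithm is due to Gopalan et al. [13]. They learn Boolean functions by merging partial inputs that behave alike under random completions. Merging is a piecewise constant approximation, so it cannot exploit smoothness beyond one. Tree tensor networks can exploit it, and they can be fitted from the leaves to the root using point evaluations [27]. However, their dense cores use of order $\epsilon^{-3/\beta}$ parameters to reach accuracy $\epsilon$ on a binary tree [3], whereas the minimax rate corresponds to $\epsilon^{-2/\beta}$.

**Our contribution.** We give two polynomial-time estimators.

- The first uses noisy queries and attains the minimax rate up to logarithms, with no identifiability, monotonicity or correlation condition (Theorem 3.3 and Corollary 3.4). It never recovers the hidden values. It expresses each partial input as a sparse combination of a few representative ones.
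- The second uses random design and attains the same rate under a visibility condition (Theorem 3.5). We prove that this condition is generic (Theorem 3.6).

Two lower bounds, obtained by standard methods, complete the comparison in Table 1.

**Table 1.** Squared $L^2$ error for compositional functions on trees, ignoring logarithms.

| Study | Design | Targets | Error | Polynomial time |
|---|---|---|---|---|
| Local polynomials [25] | Random | All | $n^{-2\beta/(2\beta+d)}$ | ✓ |
| Deep least squares [18, 20, 23] | Random | All | $n^{-2\beta/(2\beta+t)}$ | Not shown |
| Deep posteriors [7, 11] | Random | All | $n^{-2\beta/(2\beta+t)}$ | Not shown |
| This work | Chosen | All | $n^{-2\beta/(2\beta+t)}$ | ✓ |
| This work | Random | Generic, $\beta>1$ | $n^{-2\beta/(2\beta+t)}$ | ✓ |

## 2 Preliminaries

### 2.1 Setup

**Notation.** We write $\|f\|$ for the $L^2$ norm under Lebesgue measure, $I(\cdot)$ for an indicator, and $\mathrm{clip}$ for truncation to $[0,1]$. The point mass at $a$ is $\delta_a$. A finitely supported signed measure $w$ has absolute value $|w|$ and total variation $\|w\|_1$.

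For $\beta>0$, put $m=\lceil\beta\rceil-1$. The norm $\|g\|_{C^\beta}$ is the maximum of the sup norms of all partial derivatives of order at most $m$ and the $(\beta-m)$-Hölder constants of those of order $m$. Distances between vectors are in the maximum norm unless another norm is named. The constants $c$ and $C$ may change from line to line.

**Model.** We observe

$$Y_i=f(X_i)+\xi_i,\qquad X_i\in[0,1]^d,\qquad i=1,\dots,n,$$

with independent standard normal errors. Under *passive design*, the $X_i$ are independent and uniform. Under *active design*, each $X_i$ is chosen from the earlier observations and internal randomness, and is called a query.

**Computation.** Running time counts arithmetic operations, comparisons, roundings and uniform random draws. A time bound for an estimator covers both its construction and its evaluation at a point.

### 2.2 Compositional functions on trees

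Let $\mathcal T$ be a rooted tree with leaves $1,\dots,d$, in which every internal node has at least two children. It has fewer than $2d$ nodes, of which fewer than $d$ are internal. Let $t$ be the largest number of children and $H$ the height. We write $\mathrm{ch}(v)$ for the children of $v$ and $I_v$ for the set of leaves below $v$.

Each leaf has value $u_i=x_i$. Each internal node has value

$$u_v=g_v\big((u_c)_{c\in \mathrm{ch}(v)}\big),\qquad g_v:[0,1]^{\mathrm{ch}(v)}\to[0,1],\qquad \|g_v\|_{C^\beta}\le K .$$

For $\beta\ge1$ and $K\ge2$, the class $\mathcal F(\mathcal T,\beta,K)$ consists of all functions computed at the root. We call the $g_v$ *gates*.

A *context* for $v$ is a point $z\in[0,1]^{I_v^c}$. Let $G_v(u,z)$ be the output in context $z$ when the value at $v$ is overwritten by $u$. Then

$$f(x)=G_v\big(u_v(x_{I_v}),\,x_{I_v^c}\big). \tag{1}$$

The function $G_v(\cdot,z)$ is a composition of at most $H$ univariate functions of $C^\beta$ norm at most $K$. By the chain rule, composition on the right with such a function is a bounded linear operator on $C^\beta[0,1]$. Hence, for some $C_0=C_0(\beta,K)\ge1$,

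$$\|G_v(\cdot,z)\|_{C^\beta}\le C_0^H . \tag{2}$$

## 3 Main results

### 3.1 Estimation under active design

Our first result uses only (1) and (2). We state it in a form that permits vector-valued nodes and unequal smoothness.

**(A1)** The function $f$ takes values in $[0,1]$. For every non-root node $v$, representation (1) holds with some map $u_v:[0,1]^{I_v}\to[0,1]^{p_v}$ and some $G_v$ satisfying $\sup_z\|G_v(\cdot,z)\|_{C^{\beta_v}}\le\Lambda$, where $\beta_v>0$ and $\Lambda\ge1$. At a leaf, $p_v=1$ and $u_v$ is the identity.

Define

$$\gamma=\max_{v\text{ internal}}\ \sum_{c\in\mathrm{ch}(v)}\frac{p_c}{\beta_c}.$$

In the construction below and in Theorem 3.3, constants depend only on $t$, $\gamma$, $\max_v p_v$ and $\max_v\beta_v$.

**Example 3.1 (Common smoothness).** Every $f\in\mathcal F(\mathcal T,\beta,K)$ satisfies (A1) with $\gamma=t/\beta$ and $\Lambda=C_0^H$.

**Example 3.2 (Anisotropic gates).** Suppose each gate has its own Hölder smoothness, at least one, in each argument. Then (A1) holds with $p_c=1$ and with $\beta_c$ equal to the least smoothness along the path from $c$ to the root.

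We now construct the estimator for accuracy $\epsilon$ and failure probability $\delta$. Let $k$ be the maximum over $v$ of the number of monomials of degree less than $\beta_v$ in $p_v$ variables. For sufficiently large constants $C_1$ and $C_2$, put

$$\eta=\frac1{2d},\qquad \tau=\frac{\epsilon}{C_1d\sqrt{\log(d/\epsilon)}},\qquad J=\Big\lceil\log_2\frac1\tau\Big\rceil,$$

$$\ell=\Big\lceil C_2\log\frac{d\Lambda}{\tau\delta}\Big\rceil,\qquad N_v=\Big\lceil\Big(\frac{e^{p_v}\Lambda}{\tau}\Big)^{1/\beta_v}\Big\rceil .$$

On every cube of side $1/N_v$, the function $G_v(\cdot,z)$ is within $\tau$ of its Taylor polynomial of degree $\lceil\beta_v\rceil-1$.

The algorithm processes all leaves and then the internal nodes, with children before parents. For each non-root node it produces a finite *dictionary* $A_v\subset[0,1]^{I_v}$, a signed measure $\nu_v(x_{I_v})$ on $A_v$, and a probability measure $\pi_v(x_{I_v})$ on $A_v$. The *frontier* is the set of processed nodes whose parents are unprocessed.

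**Leaves.** Split $[0,1]$ into $N_i$ equal intervals. Let $L(x)$ be the signed measure given by the Lagrange interpolation weights at $\lceil\beta_i\rceil$ equispaced nodes in the interval containing $x$. Within an interval, $\|L(x)-L(x')\|_1\le CN_i|x-x'|$. Take a grid of spacing at most $\eta/(CN_i)$ in that interval, and let $x'$ be the grid point nearest to $x$. Set

$$\nu_i(x)=\delta_{x'}+L(x)-L(x'),\qquad \pi_i(x)=|\nu_i(x)|/\|\nu_i(x)\|_1 .$$

The dictionary $A_i$ consists of all interpolation nodes and grid points.

**Internal non-root nodes.** Put $B_v=\prod_{c\in\mathrm{ch}(v)}A_c$. A *stencil* on $A\subset B_v$ is a measure of the form

$$w=\delta_{a_0}+\sum_{l=1}^{k+1}w_l\delta_{a_l},\qquad a_0,\dots,a_{k+1}\in A,\quad w_l\in\tfrac{\tau}{k+1}\mathbb Z,\quad \sum_l|w_l|\le\eta .$$

Its residual at $b\in B_v$ is $r_{b,w}(z)=f(b,z)-\int f(a,z)\,w(da)$.

The frontier nodes $v'$ that are not children of $v$ have leaf sets partitioning $I_v^c$. Let $Q_v$ be the law of the context obtained by drawing $X$ uniformly and then drawing the blocks $z_{I_{v'}}\sim\pi_{v'}(X_{I_{v'}})$ independently. Sampling from $Q_v$ requires no queries. The node is processed in four steps.

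1. For each level $j=0,\dots,J$, draw $4^j\ell$ contexts from $Q_v$. For each such $z$ and each $b\in B_v$, estimate $f(b,z)$ by averaging $\lceil2\ell/(4^j\tau^2)\rceil$ queries.
2. Compute $\hat r_{b,w}$ from these averages. Say that $(b,w)$ *passes* if $|\hat r_{b,w}(z)|\le8\cdot2^j\tau$ for every $j$ and every context $z$ of level $j$.
3. Start with $A_v$ empty and scan $B_v$. If $(b,w)$ passes for some stencil $w$ on the current $A_v$, set $w_b=w$. Otherwise add $b$ to $A_v$ and set $w_b=\delta_b$.
4. Define

$$\nu_v=\sum_{b\in B_v}\Big(\bigotimes_{c\in\mathrm{ch}(v)}\nu_c\Big)(b)\,w_b,\qquad \pi_v=\sum_{b\in B_v}\Big(\bigotimes_{c\in\mathrm{ch}(v)}\pi_c\Big)(b)\,\frac{|w_b|}{\|w_b\|_1}.$$

The algorithm aborts and returns zero if, for a sufficiently large constant $C_3$, a dictionary ever violates

$$|A_v|\le C_3\,d^k\,N_v^{p_v}\log(\Lambda/\tau). \tag{3}$$

**Root.** For each $b$ in the product of the children's dictionaries, let $\hat y_b$ be the average of $\lceil2\ell/\tau^2\rceil$ queries at $b$. Return

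$$\hat f(x)=\mathrm{clip}\Big(\sum_b\Big(\bigotimes_c\nu_c(x_{I_c})\Big)(b)\,\hat y_b\Big).$$

**Theorem 3.3 (Active design).** *Suppose that (A1) holds, and let $\epsilon,\delta\in(0,1/3)$. Given the tree and the parameters in (A1), the algorithm makes at most*

$$C\,d^{C}\Lambda^{\gamma}\,\epsilon^{-2-\gamma}\,\log^{C}\frac{d\Lambda}{\epsilon\delta}$$

*queries, runs in time $(d\Lambda\log(1/\delta)/\epsilon)^C$, and satisfies $\|\hat f-f\|\le\epsilon$ with probability at least $1-\delta$.*

*Proof.* See Appendix C.1.

**Corollary 3.4.** *Fix $d$, $t$, $\beta\ge1$ and $K$. There is a polynomial-time estimator, using $n$ queries and not knowing the tree, such that for every $\mathcal T$ with at most $t$ children per node,*

$$\sup_{f\in\mathcal F(\mathcal T,\beta,K)}\mathbb E\|\hat f-f\|^2\le C\,n^{-2\beta/(2\beta+t)}\log^Cn .$$

*If $\mathcal T$ is known and $H=O(\log d)$, the leading constant and the running time are also polynomial in $d$, and the power of the logarithm does not depend on $d$.*

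*Proof.* See Appendix C.2.

Two features of the construction give the optimal exponent. First, a stencil has boundedly many atoms, so choosing one costs only a logarithmic factor in queries. Second, the levels in Step 1 detect large rare residuals with many coarse measurements, and small frequent residuals with a few precise ones. Every level costs about $\tau^{-2}$ queries per element of $B_v$, whereas measuring all contexts precisely would cost $\tau^{-4}$. This allocation of effort follows an idea of Levin; see [12].

### 3.2 Estimation under passive design

From here on $d$ is fixed, and constants may depend on all parameters except $n$. We impose the following visibility condition.

**(A2)** For every internal non-root node $v$ and all $u,u'\in[0,1]$,

$$\sup_z|G_v(u,z)-G_v(u',z)|\ge\kappa|u-u'| .$$

Assumption (A2) says that any two values of a hidden node are separated by some context. The context may depend on the two values, so the gates need not be monotone.

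For an integer $M$ and an internal node $v$, split $[0,1]^{I_v^c}$ into cubes $R$ of side $1/M$. At the root there is one trivial cell. Define

$$\mu_{v,R}(u)=\int_RG_v(u,z)\,dz,\qquad F_{v,R}(x)=\mu_{v,R}\big(u_v(x_{I_v})\big),$$

and collect these into vectors $\mu_v$ and $F_v$. At a leaf, let $\mu_v$ be the identity and $F_v=x_v$. At the root, $F_v=f$. Independence of the coordinates gives

$$F_{v,R}(X)=\mathbb E\big[\,Y\,I(X_{I_v^c}\in R)\mid X_{I_v}\big]. \tag{4}$$

Thus each feature is the regression function of an observed variable. We fit it on the estimated features of the children, using penalized dyadic partitions in the manner of Donoho [9].

**Dyadic models.** Fix an upper bound $\bar\beta$ on the smoothness. A *label* on $[0,1]^D$ is a clipped polynomial in at most $t$ of the coordinates, of degree less than $\bar\beta$, with coefficients in $n^{-1}\mathbb Z\cap[-n,n]$.

A *model* $g$ is a nonempty set $\mathcal S$ of dyadic cubes of side at least $2^{-\lceil\log_2n\rceil}$, closed under taking parents, with one label per cube. Its value at $y$ is given by the label of the smallest cube of $\mathcal S$ containing $y$.

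Let $\mathcal N$ be the number of possible (cube, label) pairs, and put $\mathrm{len}(g)=|\mathcal S|\log(2\mathcal N)$. At most $\mathcal N^s$ models have $s$ cubes, so $\sum_ge^{-\mathrm{len}(g)}\le1$. Also $\log\mathcal N\le CD\log n$.

**Estimator.** Split the sample into $d$ batches of size $\lfloor n/d\rfloor$, and put $\hat F_i=x_i$ at the leaves. Visit the internal nodes with children before parents, using a new batch at each node. At $v$, let $\hat F=(\hat F_c)_{c\in\mathrm{ch}(v)}$. For each $R$, set $\hat F_{v,R}=\hat g\circ\hat F$, where $\hat g$ minimizes

$$\sum_{i\in\text{batch}}\big(Y_i\,I(X_{i,I_v^c}\in R)-g(\hat F(X_i))\big)^2+8\,\mathrm{len}(g). \tag{5}$$

Run this procedure for every tree with at most $t$ children per node and every $M\le\lceil\log n\rceil$. Return the root estimate with the least squared error on the last batch.

**Theorem 3.5 (Passive design).** *The estimator depends only on $(d,t,\bar\beta)$ and runs in time $O(n^{C'})$, where $C'$ depends only on $(t,\bar\beta)$. For every tree $\mathcal T$ with at most $t$ children per node, every $\beta\in(1,\bar\beta]$, every $K$ and every $\kappa>0$,*

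$$\mathbb E\|\hat f-f\|^2\le C\Big(\frac{\log n}{n}\Big)^{2\beta/(2\beta+t)}$$

*uniformly over $f\in\mathcal F(\mathcal T,\beta,K)$ satisfying (A2).*

*Proof.* See Appendix C.3.

We next verify (A2) in the sense of smoothed analysis [24]. Put $\alpha=\min\{1,\beta-1\}$ and $q=\lfloor2/\alpha\rfloor+2$. For each gate, multiply every monomial of degree at most $q$ in its arguments by an independent uniform variable on $[0,1]$. Let $P_v$ be the average of the resulting terms.

**Theorem 3.6 (Random perturbation).** *Let $\beta>1$ and $\sigma,\delta\in(0,1)$. There is $\kappa=\kappa(d,\beta,K,\sigma,\delta)>0$ with the following property. For any gates defining a member of $\mathcal F(\mathcal T,\beta,K)$, the perturbed gates*

$$\tilde g_v=(1-\sigma)g_v+\sigma P_v$$

*satisfy (A2) with probability at least $1-\delta$.*

*Proof.* See Appendix C.4.

The perturbed gates map into $[0,1]$ and have uniformly bounded $C^\beta$ norms. Hence the estimator of Theorem 3.5 attains the dimension-free rate for almost every perturbation of every target.

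### 3.3 Lower bounds

The exponent above cannot be improved, even with unlimited computation. The argument is the one used by Castro et al. [8] for Hölder classes.

**Proposition 3.7.** *Let $\beta\ge1$, $K\ge2$ and $\kappa\le(2t)^{-H}$. Under either design, every estimator has risk at least $c\,n^{-2\beta/(2\beta+t)}$ at some $f\in\mathcal F(\mathcal T,\beta,K)$ satisfying (A2).*

*Proof.* See Appendix C.5.

A statistical query algorithm [17] accesses the passive distribution through adaptively chosen functions $\phi:[0,1]^d\times\mathbb R\to[0,1]$. For each one it receives an arbitrary number within $1/n$ of $\mathbb E\phi(X,Y)$. This is more accurate than a mean of $n$ observations. The next bound is a continuous version of the usual argument for planted parities [10].

**Proposition 3.8.** *Let $\beta\ge1$ and $K\ge2$. For every algorithm making at most $T$ statistical queries, there are $f\in\mathcal F(\mathcal T,\beta,K)$ and a valid answering rule such that*

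$$\mathbb E\|\hat f-f\|^2\ge c\,n^{-4\beta^2/d}\,(\log 2T)^{-2\beta^2},$$

*where $c$ does not depend on $n$ or $T$.*

*Proof.* See Appendix C.6.

For $T$ polynomial in $n$, this exponent tends to zero as $d$ grows.

## 4 Discussion

We have shown that the dimension-free rate for compositional functions on trees is compatible with polynomial running time. Either a chosen design or a generic target is enough.

**The role of the design.** Choosing the design does not improve the minimax exponent. Its benefit is computational. On a binary tree it yields the exponent $\beta/(\beta+1)$ in every dimension, while polynomially many statistical queries yield at most $4\beta^2/d$.

**Extension.** Under active design, the same bounds hold in $L^2(P_X)$, up to a constant, for any $P_X$ with a bounded density. Since (A1) allows vector-valued nodes, Theorem 3.3 also covers smooth recurrences $h_i=g_i(h_{i-1},x_i)$ with a $p$-dimensional state, for which $\gamma=(p+1)/\beta$.

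**Future work.** Our proofs use that different subtrees have disjoint inputs, so they do not cover general composition graphs. When the gates have unequal smoothness, $\gamma$ can exceed the value suggested by the rates in [18, 23], and we do not claim optimality there. The constant in Theorem 3.5 grows very quickly with $d$. Proposition 3.8 concerns statistical query algorithms only. Finally, neither estimator is gradient descent, and we do not determine whether gradient training succeeds under (A2).

## A Supplement on selection procedures

### A.1 Greedy selection

The following lemma bounds the size of the dictionaries. Its determinant argument adapts the one for barycentric spanners [2].

**Lemma A.1.** *Let $\rho,\eta\in(0,1)$ and $\psi_1,\dots,\psi_N\in[0,1]^k$. Let $\mathcal K_m$ be the convex hull of $\pm\psi_1,\dots,\pm\psi_m$ and $\pm\rho e_1,\dots,\pm\rho e_k$, where the $e_l$ are the standard basis vectors. If $\psi_m\notin\psi_i+\eta\mathcal K_{m-1}$ whenever $i<m$, then*

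$$N\le\big(1+k\log_2(\sqrt k/\rho)\big)\big(1+(1+4k/\eta)^k\big).$$

*Proof.* Put $m_0=0$, and let $m_{s+1}$ be the first $m>m_s$ with $\psi_m\notin2k\mathcal K_{m_s}$.

The points with indices strictly between $m_s$ and $m_{s+1}$ lie in $2k\mathcal K_{m_s}$. They are more than $\eta$ apart in the norm whose unit ball is $\mathcal K_{m_s}$. Comparing volumes shows that there are at most $(1+4k/\eta)^k$ of them. The same holds for the points after the last $m_s$.

Let $V_m$ be the largest absolute determinant of $k$ vectors in $\mathcal K_m$. Then $V_0\ge\rho^k$, and $V_m\le k^{k/2}$ by Hadamard's inequality. Let $y_1,\dots,y_k$ attain $V_{m_s}$, and write $\psi_{m_{s+1}}=\sum_lc_ly_l$. Some $|c_l|$ exceeds two, since otherwise this point would lie in $2k\mathcal K_{m_s}$. Replacing that $y_l$ by $\psi_{m_{s+1}}$ gives $V_{m_{s+1}}>2V_{m_s}$. Hence there are at most $k\log_2(\sqrt k/\rho)$ indices $m_s$ with $s\ge1$. ∎

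### A.2 Penalized least squares

The next lemma is a form of Barron's complexity regularization bound [5]. Its norms are taken under the law of $W$.

**Lemma A.2.** *Let $(W_i,Z_i)_{i\le m}$ be independent copies of $(W,Z)$. Suppose that $g^*(W)=\mathbb E[Z\mid W]\in[0,1]$ and that $\mathbb E[e^{s(Z-g^*(W))}\mid W]\le e^{s^2}$ for all real $s$. Let $\mathcal G$ be a finite family of $[0,1]$-valued functions with $\sum_ge^{-\mathrm{len}(g)}\le1$. If $\hat g$ minimizes $\sum_i(Z_i-g(W_i))^2+8\,\mathrm{len}(g)$ over $\mathcal G$, then*

$$\mathbb E\|\hat g-g^*\|^2\le\min_{g\in\mathcal G}\Big\{4\|g-g^*\|^2+\frac{32\,\mathrm{len}(g)}m\Big\}.$$

*Proof.* Put $\Delta=g(W)-g^*(W)$ and $U(g)=(Z-g(W))^2-(Z-g^*(W))^2$. Then $U(g)=\Delta^2-2\Delta(Z-g^*(W))$, so

$$\mathbb E[e^{-U(g)/8}\mid W]\le e^{-\Delta^2/16}\le1-\Delta^2/32.$$

By independence,

$$\mathbb E\sum_{g}\exp\Big(\frac m{32}\|g-g^*\|^2-\frac18\sum_iU_i(g)-\mathrm{len}(g)\Big)\le1 .$$

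Keep only the term $g=\hat g$ and apply Jensen's inequality. For every fixed $g$, this gives

$$\frac m{32}\mathbb E\|\hat g-g^*\|^2\le\mathbb E\Big[\frac18\sum_iU_i(\hat g)+\mathrm{len}(\hat g)\Big]\le\frac m8\|g-g^*\|^2+\mathrm{len}(g),$$

where the last step uses the minimizing property of $\hat g$. ∎

## B Properties of the features

Throughout this section, $\beta>1$, $\alpha=\min\{1,\beta-1\}$, and $f\in\mathcal F(\mathcal T,\beta,K)$ satisfies (A2). By (2), every $\mu_{v,R}$ has $C^\beta$ norm at most $C_0^H$.

**Lemma B.1.** *There are $M$ and $\kappa'>0$, depending only on $(d,\beta,K,\kappa)$, such that $\|\mu_v(u)-\mu_v(u')\|_\infty\ge\kappa'|u-u'|$ for all non-root $v$ and all $u,u'\in[0,1]$.*

*Proof.* The claim is trivial at a leaf. For an internal node, $G_v$ is jointly $C^\beta$ in $(u,z)$ with bounded norm, so $\partial_uG_v$ is $\alpha$-Hölder. Fix $u\ne u'$. The divided difference

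$$\frac{G_v(u,z)-G_v(u',z)}{u-u'}=\int_0^1\partial_uG_v\big(u'+s(u-u'),z\big)\,ds$$

varies by at most $CM^{-\alpha}$ as $z$ ranges over a closed cell. Choose $M$ so that $CM^{-\alpha}\le\kappa/2$. By (A2), on some cell the divided difference has constant sign and modulus at least $\kappa/2$. Integrating over that cell proves the claim with $\kappa'=\min\{1,\kappa M^{-d}/2\}$. ∎

Fix this $M$, an internal node $v$ and a cell $R$. Define

$$\mathcal M=\big\{(\mu_c(u_c))_{c\in\mathrm{ch}(v)}:u\in[0,1]^{\mathrm{ch}(v)}\big\}\subset[0,1]^D,\qquad \Psi\big((\mu_c(u_c))_c\big)=\mu_{v,R}(g_v(u)).$$

By Lemma B.1, $\Psi$ is well defined and Lipschitz on $\mathcal M$. It satisfies $F_{v,R}=\Psi((F_c)_c)$. Estimated features need not lie on $\mathcal M$, so we need an approximation that is also controlled away from it.

**Lemma B.2.** *There is $h_0>0$ such that, for large $n$ and every dyadic $h\in[1/n,h_0]$, some model $g$ with at most $Ch^{-t}$ cubes satisfies*

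$$|g(y)-\Psi(y^*)|\le C\big(h^\beta+n^{-1}+\|y-y^*\|_\infty\big)\qquad\text{for all }y\in[0,1]^D,\ y^*\in\mathcal M .$$

*Proof.* Let $\mathcal S$ consist of the dyadic cubes $S$ of side $l\ge h$ with $\mathrm{dist}(S,\mathcal M)\le l$. This set is closed under taking parents. Since $\mathcal M$ is a Lipschitz image of a cube of dimension at most $t$, there are at most $Cl^{-t}$ such cubes of side $l$. Hence $|\mathcal S|\le Ch^{-t}$. For each $S\in\mathcal S$, choose $y_S\in\mathcal M$ within distance $l$ of $S$.

*Cubes of side $l>h$.* Use the constant label $\Psi(y_S)$. Suppose $S$ is the smallest member of $\mathcal S$ containing $y$. Then the child of $S$ containing $y$ is not in $\mathcal S$, so $\|y-y^*\|_\infty>l/2$. It follows that

$$|\Psi(y_S)-\Psi(y^*)|\le C(2l+\|y-y^*\|_\infty)\le5C\|y-y^*\|_\infty .$$

*Cubes of side $h$.* Write $y_S=(\mu_c(u_c^0))_c$. By Lemma B.1, each $\mu_c$ has a coordinate $j_c$ with $|\mu_{c,j_c}'(u_c^0)|\ge\kappa'$. If $h_0$ is small, this derivative has modulus at least $\kappa'/2$ on

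$$U_c=\{u\in[0,1]:|u-u_c^0|\le3h/\kappa'\}.$$

Thus $\mu_{c,j_c}$ restricted to $U_c$ has an inverse of bounded $C^\beta$ norm. Compose $\mu_{v,R}\circ g_v$ with these inverses, and let $P$ be the Taylor polynomial of the result at the selected coordinates of $y_S$. It involves at most $t$ coordinates, has degree less than $\beta$, and has bounded coefficients. In particular, $P$ is Lipschitz on $[0,1]^D$ and $P(y_S)=\Psi(y_S)$. Use $P$ as the label.

Let $y\in S$, so that $\|y-y_S\|_\infty\le2h$. If $\|y-y^*\|_\infty\le h$, then the parameters of $y^*$ lie in $\prod_cU_c$ by Lemma B.1. Taylor's theorem gives $|P(y^*)-\Psi(y^*)|\le Ch^\beta$, and the claim follows because $P$ is Lipschitz. If $\|y-y^*\|_\infty>h$, then

$$|P(y)-\Psi(y^*)|\le|P(y)-P(y_S)|+|\Psi(y_S)-\Psi(y^*)|\le C\|y-y^*\|_\infty .$$

Rounding the coefficients adds at most $C/n$, and clipping does not increase the error. ∎

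## C Proofs of the main results

### C.1 Proof of Theorem 3.3

**Cost.** The leaf dictionaries have at most $CdN_i$ points and satisfy (3). The abort rule enforces (3) at the other nodes. Hence, deterministically,

$$|B_v|\le\bar B:=C\big(d^k\log(\Lambda/\tau)\big)^t(\Lambda/\tau)^\gamma .$$

The number of pairs $(b,w)$, with $b\in B_v$ and $w$ a stencil on $B_v$, is at most $\bar S=\bar B^{k+3}(3(k+1)/\tau)^{k+1}$. Since $4^J\le4/\tau^2$, each internal node uses at most

$$\bar B\sum_{j=0}^J4^j\ell\Big(1+\frac{2\ell}{4^j\tau^2}\Big)\le\frac{C\bar B(J+1)\ell^2}{\tau^2}$$

queries. Substituting the value of $\tau$ gives the stated query bound.

Testing all pairs at a node takes at most $C\bar S(J+1)4^J\ell$ operations. The measures $\nu_v$ and $\pi_v$ at a given point are computed in one pass up the tree, using at most $Cd\bar B$ operations. This proves the time bound.

**A good event.** Let $\mathcal E$ be the event that the following statements hold at every node the algorithm reaches.

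(a) Every average at level $j$ has error at most $2^j\tau$, and every average at the root has error at most $\tau$.

(b) Whenever a pair $(b,w)$ and a level $j$ satisfy $Q_v(|r_{b,w}|>11\cdot2^j\tau)>4^{-j}$, some context $z$ of level $j$ has $|r_{b,w}(z)|>11\cdot2^j\tau$.

Each average violates (a) with probability at most $2e^{-\ell}$. Both $B_v$ and $Q_v$ are determined before the contexts at $v$ are drawn. Conditionally on the past, each pair and level therefore violates (b) with probability at most $(1-4^{-j})^{4^j\ell}\le e^{-\ell}$. For large $C_2$,

$$\mathbb P(\mathcal E^c)\le d(J+1)\big(2\bar B4^J\ell+\bar S\big)e^{-\ell}\le\delta .$$

We work on $\mathcal E$ from now on. At level $j$ we have $|\hat r_{b,w}-r_{b,w}|\le(2+\eta)2^j\tau\le3\cdot2^j\tau$. Consequently,

$$\sup_z|r_{b,w}(z)|\le5\tau\quad\Longrightarrow\quad(b,w)\text{ passes}. \tag{6}$$

Conversely, a passing pair has $|r_{b,w}|\le11\cdot2^j\tau$ at all contexts of level $j$. By (b), $Q_v(|r_{b,w}|>11\cdot2^j\tau)\le4^{-j}$ for every $j$. Since $|r_{b,w}|\le2<11\cdot2^J\tau$, a passing pair satisfies

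$$\int r_{b,w}^2\,dQ_v\le(11\tau)^2+\sum_{j<J}(22\cdot2^j\tau)^2\,4^{-j}\le22^2(J+1)\tau^2 . \tag{7}$$

The residual vanishes when $w_b=\delta_b$, so (7) holds for every chosen $w_b$.

**The algorithm does not abort.** Split $[0,1]^{p_v}$ into $N_v^{p_v}$ equal cubes and fix one of them. Let $a_1,a_2,\dots$ be the elements added to $A_v$ whose hidden values $u_v(a_m)$ lie in this cube, in order of insertion. Rescale the cube to the unit cube. Let $\psi_m\in[0,1]^k$ list the monomials of degree less than $\beta_v$ at the rescaled value of $u_v(a_m)$, padded with zeros. Taylor's theorem gives vectors $\theta(z)$ such that

$$|f(a_m,z)-\langle \theta(z),\psi_m\rangle|\le\tau,\qquad\|\theta(z)\|_\infty\le\Lambda\qquad\text{for all }m,z .$$

Define $\mathcal K_m$ as in Lemma A.1 with $\rho=\tau/\Lambda$. Suppose that $\psi_m\in\psi_i+\eta\mathcal K_{m-1}$ for some $i<m$. By Carathéodory's theorem,

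$$\psi_m=\psi_i+\sum_{l=1}^{k+1}w_l\psi_{i_l}+y,\qquad i_l<m,\quad\sum_l|w_l|\le\eta,\quad\|y\|_1\le\rho .$$

Round each $w_l$ toward zero to a multiple of $\tau/(k+1)$. This gives a stencil $w$ on the dictionary available when $a_m$ was scanned. For all $z$,

$$|r_{a_m,w}(z)|\le(2+\eta)\tau+\Lambda\rho+\tau\le5\tau .$$

The three terms come from the Taylor remainders, from $y$, and from rounding. By (6), $a_m$ would not have been added, which is a contradiction.

Lemma A.1 therefore applies. Each cube contributes at most $Cd^k\log(\Lambda/\tau)$ elements, which proves (3) for large $C_3$.

**Accuracy.** Every leaf measure and every stencil has total variation between $1-\eta$ and $1+\eta$. By induction, $|\nu_v|\le(1+\eta)^{m_v}\pi_v$, where $m_v$ is the number of nodes in the subtree of $v$. Since $(1+\eta)^{2d}\le3$, any set $\mathcal A$ of nodes with disjoint subtrees satisfies

$$\Big|\bigotimes_{v\in\mathcal A}\nu_v\Big|\le3\bigotimes_{v\in\mathcal A}\pi_v . \tag{8}$$

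Include the unprocessed leaves in the frontier, with $\nu_i=\pi_i=\delta_{x_i}$. For a frontier $\mathcal A$, put

$$f_{\mathcal A}(x)=\int f\;d\Big(\bigotimes_{v\in\mathcal A}\nu_v(x_{I_v})\Big).$$

Initially $f_{\mathcal A}=f$. We bound the change at each step.

The measure $\nu_i(x)$ integrates any polynomial of degree less than $\beta_i$ to its value at $x$. Hence $|f(x,z)-\int f(a,z)\,\nu_i(x)(da)|\le(2+\eta)\tau\le3\tau$ for all $z$. By (8), processing a leaf changes $f_{\mathcal A}$ by at most $9\tau$ uniformly.

Suppose processing an internal non-root node $v$ changes the frontier from $\mathcal A$ to $\mathcal A'$. Let $\pi^+(x_{I_v})$ be the product of the $\pi_c$ over the children of $v$. Let $\pi^-(x_{I_v^c})$ be the product over the remaining frontier nodes. The definition of $\nu_v$, inequality (8) and Jensen's inequality give

$$|f_{\mathcal A}(x)-f_{\mathcal A'}(x)|^2\le9\sum_{b\in B_v}\pi^+(x_{I_v})(b)\int r_{b,w_b}(z)^2\,\pi^-(x_{I_v^c})(dz).$$

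Integrating over $x_{I_v^c}$ turns $\pi^-$ into $Q_v$ and leaves $\pi^+$ unchanged. By (7), $\|f_{\mathcal A}-f_{\mathcal A'}\|\le66\tau\sqrt{J+1}$.

At the root, replacing $f(b)$ by $\hat y_b$ changes the function by at most $3\tau$, and clipping does not increase the error. There are fewer than $2d$ steps in total. Thus $\|\hat f-f\|\le132\,d\tau\sqrt{J+1}\le\epsilon$ for large $C_1$. ∎

### C.2 Proof of Corollary 3.4

For a known tree, apply Theorem 3.3 and Example 3.1 with $\delta=\epsilon^2$. Both $f$ and $\hat f$ take values in $[0,1]$, so the risk is at most $2\epsilon^2$. Solving the query bound for $\epsilon$ gives the rate. If $H=O(\log d)$, then $\Lambda=C_0^H$ is polynomial in $d$.

For an unknown tree and fixed $d$, divide $n/2$ queries equally among the finitely many candidate trees, taking $\Lambda=C_0^d$. The cost bounds in Appendix C.1 are deterministic, so they also hold for incorrect trees. Select among the resulting estimates by least squares on $n/2$ new uniform queries. By Lemma A.2, the risk is at most four times that of the estimate for the true tree, plus $C/n$. ∎

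### C.3 Proof of Theorem 3.5

**Risk.** The risk is at most one, so we may assume that $n$ is large. The candidates then include the true tree together with the value of $M$ from Lemma B.1. For this candidate, put

$$e_v=\mathbb E\int\|\hat F_v(x)-F_v(x)\|_\infty^2\,dx .$$

This quantity is zero at the leaves.

Fix an internal node $v$ and condition on the earlier batches. We apply Lemma A.2 with $W=X_{I_v}$, $Z=Y\,I(X_{I_v^c}\in R)$, and the family of functions $g\circ\hat F$. By (4), $g^*=F_{v,R}$. The variable $Z$ is the sum of a $[0,1]$-valued function of $X$ and a variable that, given $X$, is centered normal with variance at most one. Hoeffding's lemma bounds the required moment generating function by $e^{5s^2/8}$, so Lemma A.2 applies.

Use the model of Lemma B.2 as a comparator, with $y=\hat F(x)$ and $y^*=(F_c(x))_c$. Summing over the boundedly many cells $R$ and taking expectations gives

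$$e_v\le C\Big(h^{2\beta}+n^{-2}+\frac{h^{-t}\log n}{n}+\sum_{c\in\mathrm{ch}(v)}e_c\Big).$$

Choose a dyadic $h$ of order $(\log n/n)^{1/(2\beta+t)}$. Induction up the tree gives the stated rate at the root.

There are at most $C\log n$ candidates, and none of them uses the last batch. By Lemma A.2, the final selection multiplies the bound by four and adds $C\log\log n/n$.

**Running time.** A minimizer of (5) uses only cubes that contain data. Indeed, deleting an empty cube and its descendants lowers the penalty and leaves the fit unchanged. There are $O(n\log n)$ nonempty cubes.

Let $\mathrm{RSS}(S,P)$ be the residual sum of squares of label $P$ on the data in $S$. Let $V(S)$ be the least penalized cost within $S$, given that $S$ belongs to the model. Then

$$V(S)=8\log(2\mathcal N)+\min_P\sum_{S'}\min\{V(S'),\mathrm{RSS}(S',P)\},$$

where $S'$ ranges over the nonempty children of $S$. At the finest level, the sum is replaced by $\mathrm{RSS}(S,P)$.

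There are at most $D^tn^{C'}$ labels, with $C'$ depending only on $(t,\bar\beta)$, and $D\le t\lceil\log n\rceil^d$. The number of problems (5) to be solved is polylogarithmic in $n$. This proves the time bound. ∎

### C.4 Proof of Theorem 3.6

The proof is a dimension count of the kind used for generic embeddings [22]. The range of each node under the perturbed gates is an interval. Let $o_v$ be its length, so that $o_v=1$ at the leaves. For a child $c$ of $v$, put

$$\lambda_c=\inf_{u\ne u'\in[0,1]}\ \sup_w\frac{|\tilde g_v(u,w)-\tilde g_v(u',w)|}{|u-u'|},$$

where $u$ is the argument supplied by $c$ and $w$ ranges over the product of the ranges of its siblings.

Different subtrees have disjoint inputs. Hence every such $w$ is attainable, jointly with any input below $c$ and any context for $v$. It follows that $o_v\ge\lambda_co_c$. It also follows that (A2) holds at a node with constant equal to the product of the $\lambda$'s along its path to the root.

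Condition on all gates strictly below $v$, and choose a sibling $c'$ of $c$. Take $q$ equispaced points $w_1,\dots,w_q$ spanning the range of $c'$, and fix the remaining siblings at values in their ranges. Let $\Delta(u,u')\in\mathbb R^q$ be the vector of divided differences of $\tilde g_v$ at these $q$ settings.

Condition also on all coefficients of $P_v$ except those of the monomials $u_cu_{c'}^l$, $0\le l<q$. These form a uniform vector $\zeta\in[0,1]^q$, and

$$\Delta(u,u')=\Delta_0(u,u')+\frac{\sigma}{m}V\zeta .$$

Here $m$ is the number of monomials in $P_v$, and $V=(w_j^l)$ is a Vandermonde matrix with $|\det V|\ge(o_{c'}/q)^{q^2}$. The map $\Delta_0$ does not depend on $\zeta$. It extends to an $\alpha$-Hölder map on $[0,1]^2$ with bounded constant.

For $\lambda\in(0,1)$, cover $[0,1]^2$ by $\lceil\lambda^{-1/\alpha}\rceil^2$ equal squares. The image of each square under $\Delta_0$ has diameter at most $C\lambda$. The $\lambda$-neighborhood of the whole image therefore has volume at most $C\lambda^{q-2/\alpha}\le C\lambda$.

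If $\lambda_c<\lambda$, then $-(\sigma/m)V\zeta$ lies in this neighborhood. This random vector has density at most $(m/\sigma)^q/|\det V|$. Hence, whenever $o_{c'}>0$,

$$\mathbb P(\lambda_c<\lambda\mid\text{gates below }v)\le C\lambda\,\sigma^{-q}\,o_{c'}^{-q^2}.$$

Now choose deterministic positive thresholds for the $\lambda_c$ from the leaves upward. If all earlier thresholds are met, the inequality $o_v\ge\lambda_co_c$ gives a deterministic positive lower bound on $o_{c'}$. The next threshold can then be chosen so that its failure probability is at most $\delta/(2d)$. With probability at least $1-\delta$, all thresholds are met. Take $\kappa$ to be the least product of thresholds along a path to the root, minimized over the finitely many trees. ∎

### C.5 Proof of Proposition 3.7

Let every gate be the average of its arguments. Choose a node $v$ with $t$ children and add $a\sum_j\omega_j\varphi_j$ to its gate, where $\omega_j\in\{0,1\}$. The $\varphi_j$ are rescaled copies of a smooth bump with maximum one, supported on the $N^t$ equal subcubes of $[1/4,3/4]^t$. Put $a=cN^{-\beta}$.

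For small $c$, all gates are admissible and have partial derivatives at least $1/(2t)$. Thus (A2) holds. The resulting function is

$$f_\omega=f_0+\vartheta a\sum_j\omega_j\varphi_j(U(x)),$$

where $\vartheta\in[t^{-H},1]$ and $U$ is the vector of values of the children of $v$.

For uniform $x$, the coordinates of $U$ are independent. Each has a log-concave density with support $[0,1]$, and this density is bounded below on $[1/4,3/4]$. The functions $\vartheta a\,\varphi_j\circ U$ therefore have disjoint supports and squared norms at least $ca^2N^{-t}$.

Let $n_j$ count the design points in the $j$th support, so that $\sum_jn_j\le n$. By the chain rule, flipping $\omega_j$ changes the law of the data by Kullback–Leibler divergence at most $a^2\mathbb E_\omega n_j/2$, under either design. By the Pinsker and Jensen inequalities, the corresponding total variation distance, averaged over $\omega$ and $j$, is at most $(a^2n/(4N^t))^{1/2}$.

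For $N=\lceil n^{1/(2\beta+t)}\rceil$, this average is at most $1/2$. Summing the two-point testing bounds over $j$, as in Assouad's lemma, shows that the risk averaged over $\omega$ is at least $ca^2$. ∎

### C.6 Proof of Proposition 3.8

**The hard functions.** Let $\chi:\mathbb R\to[0,1]$ be smooth, equal to one on $[0,1]$, and supported in $[-1,2]$. With independent phases $s_{ij}$ uniform on $[0,2\pi]$, define

$$\theta_i(x_i)=\sum_{j=0}^{N-1}s_{ij}\chi(Nx_i-j),\qquad\Theta(x)=\sum_{i=1}^d\theta_i(x_i),\qquad f=\tfrac12+a\cos\Theta .$$

Put $\lambda=cN^{-\beta}$ and $a=c\lambda^\beta$. To realize $f$ on $\mathcal T$, let each internal node form $\Sigma_v=t^{-1}\sum_{c'\in\mathrm{ch}(v)}\tilde u_{c'}$. Here $\tilde u_{c'}=u_{c'}$ for an internal child, and $\tilde u_i=\lambda t^{\mathrm{depth}(i)}\theta_i(x_i)$ for a leaf.

Non-root nodes output $\Sigma_v$. At the root $\Sigma_v=\lambda\Theta$, and the output is $\frac12+a\cos(\Sigma_v/\lambda)$. Since $\|\theta_i\|_{C^\beta}\le CN^\beta$, all these gates are admissible for small $c$.

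**Concentration of a query.** For a statistical query $\phi$, let $\bar\phi(x)$ be the average over $s\in[0,2\pi]$ of $\mathbb E_\xi\phi(x,\frac12+a\cos s+\xi)$. Put

$$\Phi(x,s)=\mathbb E_\xi\phi(x,\tfrac12+a\cos s+\xi)-\bar\phi(x).$$

The answer $\int\bar\phi$ does not depend on the phases. It differs from the true expectation by $Z=\int\Phi(x,\Theta(x))\,dx$.

For a positive integer $m$, expand $\mathbb EZ^{2m}$ as an integral over independent uniform points $x^1,\dots,x^{2m}$. Suppose that in some coordinate $i$, one point is farther than $2/N$ from all the others. Then some phase $s_{ij}$ enters $\Theta$ at that point with coefficient one and does not enter at the other points. Averaging over this phase makes the integrand vanish.

In a fixed coordinate, suppose no point is isolated in this sense. Call a point *new* if no earlier point lies within $4/N$ of it. New points are more than $4/N$ apart. Each has a neighbor within $2/N$, and these neighbors are distinct and not new. Hence at least $m$ points are not new. This has probability at most

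$$\binom{2m}{m}\Big(\frac{16m}{N}\Big)^m\le\Big(\frac{64m}{N}\Big)^m.$$

The coordinates are independent and $|\Phi|\le1$, so $\mathbb EZ^{2m}\le(64m/N)^{md}$. Take $m=\lceil\log6T\rceil$ and $N=\lceil64m(en^2)^{1/d}\rceil$. Markov's inequality gives $\mathbb P(|Z|>1/n)\le e^{-m}\le1/(6T)$.

**The risk.** Let the oracle answer $\int\bar\phi$ whenever this is valid, and answer exactly otherwise. Fix the internal randomness of the algorithm. Let $\hat f_0$ be its output when all answers are of the first kind. This function does not depend on the phases, and a union bound gives $\hat f=\hat f_0$ with probability at least $5/6$.

For each $x$, the variable $\Theta(x)$ is uniform modulo $2\pi$. Its cosine falls in any given interval of length $1/2$ with probability at most $1/3$. Hence $|\hat f(x)-f(x)|>a/4$ with probability at least $1/2$.

Integrating over $x$ and over the internal randomness shows that the risk averaged over the phases is at least $a^2/32$. Some choice of phases has at least this risk, and $a^2\ge cN^{-2\beta^2}$ gives the claim. ∎
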